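# Sharp Sample Complexity for Entropy-Regularized Markov Decision Processes with Unbounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing Monte Carlo guarantees for entropy-regularized Markov decision processes (MDPs) on general state and action spaces require bounded costs, which excludes even linear quadratic control. We determine how many simulator calls are needed to estimate an optimal Q-value for arbitrary nonnegative costs, at every discount factor $\gamma$ and every temperature $\tau$.

Suppose that capping the value function at level $\lambda$ changes the answer by at most $\psi(\lambda)$. We prove that the minimax complexity at accuracy $\varepsilon$ is
$$\varepsilon^{-2}\sup\{e^{\lambda/\tau}\psi(\lambda)^2:\ \psi(\lambda)\ge\varepsilon\},$$
up to a constant rescaling of $\varepsilon$ and factors subexponential in $\lambda/\tau$. Exponential tails $\psi(\lambda)\asymp e^{-\theta\lambda}$ therefore have a *critical temperature*: the optimal exponent of $1/\varepsilon$ is $\max\{2,1/(\theta\tau)\}$. The upper bound comes from an exact policy sampler whose cost adapts to the state at which it is called. None of the bounds depends on the dimensions or cardinalities of the state and action spaces.

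## 1 Introduction

Monte Carlo planning estimates the optimal Q-function of an MDP at one state-action pair by calling a simulator. Its attraction is that the number of calls need not depend on the size of the state space [11]. Meunier, Reisinger and Zhang [13] showed that entropy regularization also removes the dependence on the action space. Their multilevel estimator has polynomial sample complexity on arbitrary Polish spaces.

That guarantee needs a bounded cost. It also needs a discount factor that is small relative to a Lipschitz constant of the approximate Bellman operator. Most models in continuous control have unbounded costs, including the linear quadratic problem on which the estimator of [13] is tested. For such models it was not known whether dimension-free planning is possible, or at what rate.

This paper answers both questions. No restriction on the discount factor is needed. Unbounded costs, however, can change the rate, and the change is determined by how the tails of the problem compare with the temperature.

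### 1.1 Outline of Main Results

**Entropy-Regularized MDPs.** Let $P$ be a transition kernel, $c\ge0$ a cost and $\mu$ a reference probability measure on actions. The objective is to minimize
$$V^\pi(s)=\mathbb E\sum_{n\ge0}\gamma^n\big(c(s_n,a_n)+\tau\,\mathrm{KL}(\pi(\cdot|s_n)\,|\,\mu)\big).$$
The optimal value function satisfies $V^\star=\mathcal BV^\star$, where
$$\mathcal BV(s)=-\tau\log\int e^{-(c+\gamma PV)(s,a)/\tau}\mu(da).$$
We wish to estimate $Q^\star=c+\gamma PV^\star$ at a given pair $(s_0,a_0)$.

**The Truncation Error.** Replace the Bellman equation by $V=\min\{\lambda,\mathcal BV\}$, and suppose that $Q^\star(s_0,a_0)$ decreases by at most $\psi(\lambda)$. This is the only quantitative information that we use, and it concerns only the queried pair.

A state of value $\lambda$ may hide its good actions in a set of $\mu$-measure $e^{-\lambda/\tau}$. If such states contribute $\psi(\lambda)$ to the answer, resolving them takes about $e^{\lambda/\tau}\psi(\lambda)^2/\varepsilon^2$ calls. This obstruction involves a single decision. Our main result (Theorem 2.1) is that an infinite sequence of decisions, with random transitions between them, is essentially no harder. Table 1 lists the consequences.

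| Class of models | Result | Minimax complexity |
|---|---|---|
| $0\le c\le c_{\max}$, with $L=e^{c_{\max}/((1-\gamma)\tau)}$ | Corollary 2.2(i) | $L^{1+o(1)}\tau^2\varepsilon^{-2}$ |
| $\psi(\lambda)\asymp e^{-\theta\lambda}$, $\theta\tau>1/2$ | Corollary 2.2(ii) | $\Theta(\varepsilon^{-2})$ |
| $\psi(\lambda)\asymp e^{-\theta\lambda}$, $\theta\tau\le1/2$ | Corollary 2.2(ii) | $\varepsilon^{-1/(\theta\tau)+o(1)}$ |
| $\psi(\lambda)\asymp\lambda^{-q}$ | Corollary 2.2(iii) | $\exp(\Theta(\varepsilon^{-1/q}))$ |
| Only a bound on $\mathbb Ee^{\theta V^\star}$ along optimal trajectories, $\theta\tau<\gamma$ | Theorem 2.4 | infinite |

*Table 1: Complexity at fixed $\gamma$. In the first row, $o(1)$ refers to $L\to\infty$, uniformly in $\varepsilon$.*

**An Estimator Based on a Quit Option.** We add an action that ends the process at price $\lambda$. Then $V^\star$ can be written as an integral over $\lambda$ of the discounted probability of quitting. The main work is to simulate the optimal policy of the modified problem exactly, paying $e^{\lambda/\tau}$ only as often as states of value $\lambda$ matter (Theorem 2.5). This gives three further results.

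- Above the critical temperature, one estimator is unbiased and has finite variance and finite expected cost. It needs no information about the tails (Theorem 2.6).
- Drawing an action within total variation distance $\varepsilon$ of the optimal policy has optimal exponent $(1/(\theta\tau)-1)_+$ (Theorem 2.7).
- The linear quadratic problem of [13] is solved at polynomial cost for all $\gamma$ and $\tau$, uniformly in the dimension (Corollary 3.1).

### 1.2 Most Related Works

**Monte Carlo Planning.** For finitely many actions, sparse sampling [11] has quasi-polynomial complexity. Beck et al. [1] obtain polynomial complexity and allow unbounded rewards through a weight function, but their exponent grows with the number of actions. Belomestny [2, 3] gives minimax results for bounded rewards and finitely many actions on a cube. These include the exponent $2$ when the kernel is continuous in total variation.

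**Entropy-Regularized MDPs.** With bounded rewards and finitely many actions, Grill et al. [8] achieve $\tilde O(\varepsilon^{-4})$, which Dam [6] improves to $\tilde O(\varepsilon^{-3})$. The closest work is [13], whose oracle model we adopt. We know of no earlier sample complexity bound for unbounded costs on general action spaces, and of no earlier identification of the sharp dependence on the temperature.

**Sources of the Techniques.** The quit option is a regularized form of Whittle's retirement option [16], and the formula for the derivative in the price goes back to that work. Integrating this derivative is a form of path sampling [7]. Randomizing the price follows the debiasing idea of [12, 15]. Rejection sampling by Poisson thinning is taken from [4], and the justification of a recursive sampler by inserting an ideal one at large depth from [9]. Subtracting an approximate value function is potential-based shaping [14]. Hiding a small set of good outcomes is a standard source of lower bounds; compare [5, 11]. The new ingredients are the staged construction of Section 5, its state-dependent cost analysis, and the comparison arguments of Section 4.

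### 1.3 Notation and Paper Structure

Put $H=(1-\gamma)^{-1}$. We write $Pf(s,a)=\int f(s')P(ds'|s,a)$ and $\pi q(s)=\int q(s,a)\pi(da|s)$. All functions are measurable. A constant $C_{(\cdot)}$ depends only on the listed quantities and may change from line to line.

Section 2 states the results, and Section 3 applies them to linear quadratic control. Section 4 analyzes truncation and the quit option. Section 5 constructs the sampler. Section 6 proves the complexity bounds.

## 2 Main Results

### 2.1 Formulation of Regularized MDPs

**Assumption 1.** $\mathcal S$ and $\mathcal A$ are Polish spaces, $P$ is a Markov kernel from $\mathcal S\times\mathcal A$ to $\mathcal S$, $\mu$ is a probability measure on $\mathcal A$, $\gamma\in(0,1)$, $\tau>0$, and $c:\mathcal S\times\mathcal A\to[0,\infty)$. With $V^\star:=\lim_n\mathcal B^n0$, the function $Q^\star:=c+\gamma PV^\star$ is finite everywhere.

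This assumption is in force throughout. By monotone convergence, $V^\star$ is the least nonnegative fixed point of $\mathcal B$. It is the optimal value, and $\pi^\star=e^{(V^\star-Q^\star)/\tau}\mu$ is an optimal policy. Indeed, the Gibbs variational principle gives $V^\pi\ge\mathcal B^n0$ for every $\pi$, and iterating the Bellman equation along $\pi^\star$ gives $V^{\pi^\star}\le V^\star$.

An *oracle call* either draws an action from $\mu$, or takes any pair $(s,a)$ and returns $c(s,a)$ together with a fresh sample from $P(\cdot|s,a)$. Algorithms may be randomized and adaptive, and must stop almost surely. Let $\mathfrak M$ be a class of models with common $\gamma$ and $\tau$, each with a marked pair $(s_0,a_0)$. Consider the algorithms that estimate $Q^\star(s_0,a_0)$ with root mean square error at most $\varepsilon$ on every model in $\mathfrak M$. We define $\mathfrak C(\mathfrak M,\varepsilon)$ as the infimum of their worst-case expected number of calls, with $\inf\emptyset=\infty$.

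For $\lambda\in\mathbb R$, the map $V\mapsto\min\{\lambda,\mathcal BV\}$ is a contraction on bounded functions. Let $V^{[\lambda]}$ be its fixed point, and define the *truncation error*
$$\mathcal E(\lambda)=\gamma P\big(V^\star-V^{[\lambda]}\big)(s_0,a_0).$$
The operator $\mathcal B$ is monotone and concave, and $\mathcal B(V+x)=\mathcal BV+\gamma x$ for constants $x$. Iterating from zero shows that $V^{[\lambda]}\le V^\star$, and that $V^{[\lambda]}$ is nondecreasing, concave and $1$-Lipschitz in $\lambda$. It equals $\lambda$ when $\lambda\le0$. Its limit as $\lambda\to\infty$ is a nonnegative fixed point of $\mathcal B$, and so equals $V^\star$. Hence $\mathcal E$ is always convex and $\gamma$-Lipschitz, and decreases to zero.

### 2.2 The Minimax Sample Complexity

A *profile* is a nonincreasing function $\psi:[0,\infty)\to[0,\infty)$ that tends to zero and satisfies the normalization $\psi(0)\ge\gamma\tau$. Let $\mathfrak M_\psi$ be the class of all models with $\mathcal E\le\psi$ on $[0,\infty)$. For $\delta\ge0$, put
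$$N_\delta(\psi,\varepsilon)=\sup\left\{e^{(1+\delta)\lambda/\tau}\,\frac{\psi(\lambda)^2}{\varepsilon^2}:\ \lambda\ge0,\ \psi(\lambda)\ge\varepsilon\right\}.$$

**Theorem 2.1.** *Let $\psi$ be a profile, $\delta\in(0,1/2]$ and $0<\varepsilon\le\gamma\tau/32$. Then*
$$\mathfrak C(\mathfrak M_\psi,\varepsilon)\le C_{(\gamma,\delta)}\,N_\delta(\psi,\varepsilon/4).$$
*If $\psi$ is convex and $\gamma$-Lipschitz, as every truncation error is, then also*
$$\mathfrak C(\mathfrak M_\psi,\varepsilon)\ge\tfrac1{20}\,N_0(\psi,32\varepsilon).$$

**Corollary 2.2.** *(i) Let $\mathfrak M$ be the class of models with $0\le c\le c_{\max}$, and suppose $L:=e^{Hc_{\max}/\tau}\ge e$. For $\delta$ and $\varepsilon$ as in Theorem 2.1,*
$$\frac{\gamma^2}{1500}\,L\,\frac{\tau^2}{\varepsilon^2}\le\mathfrak C(\mathfrak M,\varepsilon)\le C_{(\gamma,\delta)}\,L^{1+\delta}\,\frac{\tau^2}{\varepsilon^2}.$$

*In (ii) and (iii), $\psi$ is a convex $\gamma$-Lipschitz profile and $\varepsilon\to0$.*

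*(ii) If $\psi(\lambda)\asymp e^{-\theta\lambda}$ at infinity, then $\mathfrak C(\mathfrak M_\psi,\varepsilon)$ is $\Theta(\varepsilon^{-2})$ for $\theta\tau>1/2$, and $\varepsilon^{-1/(\theta\tau)+o(1)}$ for $0<\theta\tau\le1/2$.*

*(iii) If $\psi(\lambda)\asymp\lambda^{-q}$ at infinity, with $q>0$, then $\log\mathfrak C(\mathfrak M_\psi,\varepsilon)=\Theta(\varepsilon^{-1/q})$.*

The proofs are given in Section 6.

*Remark 2.1 (The constant $L$).* The number $L$ in (i) is the Lipschitz constant for which [13] assumes $\gamma L<1$ when analyzing its biased estimators. Part (i) shows that it places no limit on the discount factor. To leading exponential order, it is the coefficient of $\varepsilon^{-2}$.

*Remark 2.2 (Dependence on $\gamma$).* Our constants grow rapidly with $H$, and we make no claim about the best dependence on the horizon. The construction is meant to identify the complexity and is not tuned for practical use.

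### 2.3 Exponential Moments and the Critical Temperature

A drift condition along the optimal policy suffices to control the truncation error.

**Proposition 2.3.** *Let $\theta>0$ and $p=\max\{1,\gamma/(\theta\tau)\}$. Suppose $w:\mathcal S\to[1,\infty]$ satisfies*
$$w\ge e^{\theta V^\star},\qquad\gamma\,\|Pw(s,\cdot)\|_{L^p(\pi^\star(\cdot|s))}\le w(s)\quad\text{for all }s.$$
*Then $\mathcal E(\lambda)\le\theta^{-1}Pw(s_0,a_0)\,e^{-\theta\lambda}$ for all $\lambda\ge0$.*

When $p=1$, this amounts to a moment condition. Let $(s_n)_{n\ge1}$ be the states visited by starting from $(s_0,a_0)$ and then following $\pi^\star$. Let $\mathfrak E(\theta,M)$ be the class of models with
$$(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\,\mathbb E\,e^{\theta V^\star(s_n)}\le M.$$

**Theorem 2.4.** *Let $\theta>0$ and $M\ge3$. As $\varepsilon\to0$,*
$$\mathfrak C(\mathfrak E(\theta,M),\varepsilon)=\begin{cases}\infty&\text{if }\theta\tau<\gamma,\\ \varepsilon^{-1/(\theta\tau)+o(1)}&\text{if }\gamma\le\theta\tau\le1/2,\\ \Theta(\varepsilon^{-2})&\text{if }\theta\tau\ge\gamma\text{ and }\theta\tau>1/2.\end{cases}$$

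Thus, for $\gamma>1/2$, this class passes directly from being unsolvable to being solvable at the Monte Carlo rate. Proposition 2.3 is proved in Section 4, and Theorem 2.4 in Section 6.

### 2.4 The Estimator and Its Sample Complexity

Dividing $c,\lambda,\psi,\varepsilon$ by $\tau$ and multiplying $\theta$ by $\tau$ reduces the results above to the case $\tau=1$. We use this normalization in the next two theorems and in Sections 4–6.

A *sampler* for a policy $\pi$ is a procedure that, given $s$, returns an action with law exactly $\pi(\cdot|s)$. A *coin* for $f:\mathcal S\to[0,1]$ returns a Bernoulli variable with mean $f(s)$. A procedure *has cost at most* $\Phi$ if it stops almost surely and its expected number of oracle calls on input $s$ is at most $\Phi(s)$. Each invocation uses fresh randomness.

Add a quit action $\dagger$. Put $\bar{\mathcal A}=\mathcal A\cup\{\dagger\}$ and $\bar\mu=(\mu+\delta_\dagger)/2$, with the conventions $c(s,\dagger)=0$ and $Pf(s,\dagger)=0$. For a price $\lambda\ge0$, let $W_\lambda$ be the unique bounded solution of
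$$e^{-W_\lambda}=\tfrac12e^{-\lambda}+\tfrac12e^{-\mathcal BW_\lambda}.\tag{2.1}$$
The corresponding policy and its discounted probability of quitting are
$$\pi_\lambda=e^{W_\lambda-c-\lambda\mathbf 1_\dagger-\gamma PW_\lambda}\,\bar\mu,\qquad h_\lambda=\sum_{n\ge0}(\gamma\pi_\lambda P)^n\pi_\lambda\mathbf 1_\dagger\in[0,1].$$
Section 4 shows that
$$V^\star=W_0-H\log2+\int_0^\infty h_\lambda\,d\lambda.\tag{2.2}$$

**Theorem 2.5.** *There is a coin for $W_0/H$ of cost at most $C_{(\gamma)}$. For every $\lambda\ge0$, there are a sampler for $\pi_\lambda$ and a coin for $h_\lambda$ whose costs at state $s$ are at most*
$$\omega(\lambda)\Big(1+\int_0^\lambda e^yh_y(s)\,dy\Big),\qquad\omega(\lambda):=\exp\big(C_{(\gamma)}\sqrt{\lambda+2}\,\log(\lambda+2)\big).$$
*These procedures use only $\gamma$, $\lambda$ and the oracle.*

The proof is given in Section 5. The theorem requires no tail assumption.

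**Definition 2.1.** Fix $\Lambda\in[0,\infty]$. Draw $s'\sim P(\cdot|s_0,a_0)$ and an independent standard exponential variable $\xi$. Let $X$ be the outcome of the coin for $W_0/H$ at $s'$. If $2\xi\le\Lambda$, let $Y$ be the outcome of the coin for $h_{2\xi}$ at $s'$, and otherwise let $Y=0$. Set
$$Z_\Lambda=c(s_0,a_0)+\gamma\big(HX-H\log2+2e^{\xi}Y\big).$$

**Theorem 2.6.** *Let $\delta\in(0,1/2]$, $S\ge0$ and $\varepsilon_0\in[0,1]$, and suppose*
$$\mathcal E(\lambda)\le\varepsilon_0+Se^{-(1+\delta)\lambda/2}\quad\text{for all }\lambda\ge0.$$
*For a cutoff $\Lambda$ depending only on $\gamma,\delta,S,\varepsilon_0$, the estimator $Z_\Lambda$ has bias at most $2\varepsilon_0$. Its variance and expected cost are at most $C_{(\gamma,\delta)}(1+S)$. If $\varepsilon_0=0$, one may take $\Lambda=\infty$.*

The sampler also solves the problem of acting optimally, a direction proposed in [13].

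**Theorem 2.7.** *Let $\tau,\theta,M>0$. Consider the models with $(V^\star-V^{[\lambda]})(s_0)\le Me^{-\theta\lambda}$ for all $\lambda\ge0$. Let $\mathfrak C^{\rm pol}(\varepsilon)$ be the minimax expected cost of drawing an action whose law is within total variation distance $\varepsilon$ of $\pi^\star(\cdot|s_0)$. Then, as $\varepsilon\to0$,*
$$1+\mathfrak C^{\rm pol}(\varepsilon)=\varepsilon^{-(1/(\theta\tau)-1)_++o(1)}.$$

Theorems 2.6 and 2.7 are proved in Section 6.

## 3 A Linear Quadratic Example

Let $\mathcal S=\mathcal A=\mathbb R^d$ and $\mu=\mathcal N(0,I)$, and consider
$$c(s,a)=\frac{|s|^2+|a|^2}{d},\qquad P(\cdot|s,a)=\mathcal N(s+Ba,I).$$
Assume that the singular values of $B$ lie in $[1/2,2]$ and that $|s_0|,|a_0|\le\sqrt d$. This covers all the experiments in [13].

**Corollary 3.1.** *For every $\gamma\in(0,1)$ and $\tau>0$, accuracy $\varepsilon\in(0,1)$ is attained at expected cost at most $C\varepsilon^{-C}$, where $C=C_{(\gamma,\tau)}$ does not depend on $d$.*

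*Proof.* By [13, Section 3.1], $V^\star(s)=s^\top\Pi s+v$, where $\Pi\succeq0$ and, with $X=I/d+\gamma B^\top\Pi B$,
$$\tfrac1dI-(1-\gamma)\Pi=\gamma^2\Pi B\big(X+\tfrac\tau2I\big)^{-1}B^\top\Pi,\qquad(1-\gamma)v=\gamma\operatorname{tr}\Pi+\tfrac\tau2\log\det\big(I+\tfrac2\tau X\big).$$
The first equation gives $\Pi\preceq(H/d)I$. Hence $\operatorname{tr}\Pi\le H$ and $(1-\gamma)v\le6H$. It also gives
$$\tfrac1dI-(1-\gamma)\Pi\succeq\frac{\gamma^2}{4(1+4H+\tau)}\Pi^2.$$
Put $m=s+Ba$. Since $|\Pi Ba|^2\le4H^2|a|^2/d$, there is $C_1=C_{(\gamma,\tau)}$ such that
$$|\Pi m|^2\le C_1\big(c(s,a)-(1-\gamma)s^\top\Pi s\big).$$

Let $w=e^{\theta V^\star}$ with $\theta\le\min\{1/(4H),1/(4C_1),\gamma/\tau\}$. Gaussian integration gives
$$Pw=\frac{\exp\big(\theta v+\theta m^\top\Pi(I-2\theta\Pi)^{-1}m\big)}{\det(I-2\theta\Pi)^{1/2}}\le\exp\big(\theta(PV^\star+H+4\theta|\Pi m|^2)\big).\tag{3.1}$$
With $p=\gamma/(\theta\tau)$, the formula for $\pi^\star$ yields
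$$\int(Pw)^p\,d\pi^\star\le\int e^{(V^\star-c+H+4\theta|\Pi m|^2)/\tau}\,d\mu\le e^{(\gamma V^\star+7H)/\tau}.$$
Thus $\|Pw\|_{L^p(\pi^\star)}\le e^{7H\theta/\gamma}w$. This is at most $w/\gamma$ once $\theta$ is small enough in terms of $\gamma$. By (3.1), $Pw(s_0,a_0)\le C_{(\gamma,\tau)}$. Proposition 2.3 and Theorem 2.1 complete the proof. ∎

## 4 Analysis of Truncation and the Quit Option

For a policy $\nu$ on $\bar{\mathcal A}$ and a real function $q$ on $\mathcal S\times\bar{\mathcal A}$ that is bounded below, write
$$T_\nu q=-\log\nu e^{-q},\qquad G_\nu q=e^{T_\nu q-q}\,\nu.$$
If $\pi=G_\nu q$ and $q'$ is bounded, then
$$T_\nu(q+q')=T_\nu q+T_\pi q',\qquad G_\nu(q+q')=G_\pi q',\qquad T_\pi q'\le\pi q'.\tag{4.1}$$
The last relation is Jensen's inequality.

**Lemma 4.1.** *Let $r,g\ge0$ be functions on $\mathcal S\times\bar{\mathcal A}$ with $g$ and $T_\nu r$ bounded. For $u\ge0$, the equation $U_u=T_\nu(r+ug+\gamma PU_u)$ has a unique bounded solution, which is nonnegative. Put*
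$$\nu_u=G_\nu(r+ug+\gamma PU_u),\qquad\dot U_u=\sum_{n\ge0}(\gamma\nu_uP)^n\nu_ug.$$
*Then $\dot U_u$ is nonincreasing in $u$, and $U_v-U_u=\int_u^v\dot U_x\,dx$.*

*Proof.* The equation is a fixed-point problem for a contraction that preserves nonnegativity. By (4.1), for all $u,v\ge0$,
$$U_v-U_u\le(v-u)\nu_ug+\gamma\nu_uP(U_v-U_u).$$
Iterating, and then exchanging $u$ and $v$, gives $(v-u)\dot U_v\le U_v-U_u\le(v-u)\dot U_u$. This proves monotonicity, and Riemann sums give the integral formula. ∎

Take $\nu=\bar\mu$, $r=c$ and $g=\mathbf 1_\dagger$, noting that $T_{\bar\mu}c\le\log2$. We obtain that $W_\lambda\ge0$, that $h_\lambda$ is nonincreasing in $\lambda$, and that
$$W_\lambda=W_0+\int_0^\lambda h_y\,dy,\qquad\gamma\pi_\lambda Ph_\lambda\le h_\lambda,\qquad h_\lambda\ge\pi_\lambda\mathbf 1_\dagger\ge\tfrac12e^{-\lambda}.\tag{4.2}$$

The next lemma compares the quit option with truncation at a random level.

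**Lemma 4.2.** *Let $\tilde W_\lambda=W_\lambda-H\log2$ and $b=\gamma H\log2+\log(2H)+1$. If $\xi$ is a standard exponential variable, then*
$$\mathbb E\,V^{[\lambda-b-\xi]}\le\tilde W_\lambda\le V^\star.$$

*Proof.* Write $W=\tilde W_\lambda$ and $\ell=\lambda-\gamma H\log2$. Equation (2.1) becomes $e^{-W}=e^{-\ell}+e^{-\mathcal BW}$. Hence $W\le\mathcal BW$, and so $W\le\mathcal B^n0+\gamma^n\|W\|_\infty$ for all $n$. This proves the upper bound.

Put $x_0=\ell-\log(2H)$. Where $W\le x_0$, we have $e^{W-\ell}\le1/2$, and therefore
$$\mathcal BW-W=-\log(1-e^{W-\ell})\le2e^{W-\ell}=(1-\gamma)e^{W-x_0}.$$
Fix $s$. Let $(s_n)_{n\ge0}$ be the chain started at $s$ under the policy $\pi=G_\mu(c+\gamma PW)$. Put $\sigma_x=\inf\{n:W(s_n)\ge x\}$ and $g(x)=\mathbb E\gamma^{\sigma_x}$.

For $x\le x_0$, consider the bounded function $f=V^{[x-1]}-W$. Where $W\ge x$, we have $f\le-1$. Elsewhere, $V^{[x-1]}\le\mathcal BV^{[x-1]}$ and (4.1) give
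$$f\le(1-\gamma)e^{W-x_0}+\gamma\pi Pf.$$
Iterating up to time $\sigma_x$ yields
$$f(s)\le(1-\gamma)\,\mathbb E\sum_{n<\sigma_x}\gamma^ne^{W(s_n)-x_0}-g(x).$$
For $n<\sigma_x$ we have $e^{W(s_n)}\le\int_{-\infty}^{x_0}e^y\mathbf 1_{\{\sigma_y\le n\}}\,dy$. Summing over $n$ gives
$$V^{[x-1]}(s)-W(s)\le\int_{-\infty}^{x_0}e^{y-x_0}g(y)\,dy-g(x).$$
The right side has mean zero when $x=x_0-\xi$. Since $x_0-1=\lambda-b$, the lower bound follows. ∎

Letting $\lambda\to\infty$ and using (4.2) proves (2.2).

*Proof of Proposition 2.3.* Let $U_0=\min\{\lambda,V^\star\}$ and $U_{n+1}=\min\{\lambda,\mathcal BU_n\}$. Then $0\le U_n\le V^\star$ and $U_n\to V^{[\lambda]}$. Put $D_n=V^\star-U_n$ and $\phi_n=e^{\theta D_n}-1$. We claim that $\phi_n\le e^{-\theta\lambda}w$.

The claim holds for $n=0$, and at every state where $U_n=\lambda$. Suppose it holds for $n$, and consider a state where $U_{n+1}=\mathcal BU_n$. Jensen's inequality, the bound $\gamma/\theta\le p$ and Minkowski's inequality give
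$$e^{D_{n+1}}=\pi^\star e^{\gamma PD_n}\le\pi^\star(1+P\phi_n)^{\gamma/\theta}\le\big(1+\|P\phi_n\|_{L^p(\pi^\star)}\big)^{\gamma/\theta}.$$
Since $(1+x)^\gamma-1\le\gamma x$, we get $\phi_{n+1}\le\gamma\|P\phi_n\|_{L^p(\pi^\star)}\le e^{-\theta\lambda}w$, proving the claim. Finally $\theta D_n\le\phi_n$, so $V^\star-V^{[\lambda]}\le\theta^{-1}e^{-\theta\lambda}w$. ∎

## 5 Construction and Analysis of the Exact Sampler

### 5.1 Sketch of the Analysis

We raise the price of quitting in stages of length $\Delta$, using the policy from one stage as the reference policy for the next. Each stage first solves a problem of logarithmic horizon. The remaining Bellman residual is small enough for a recursive procedure to remove it at constant relative cost.

A stage multiplies the cost by an overhead that is much smaller than $e^\Delta$. There is a further factor $e^\Delta$, but only at states from which quitting is likely. A common Lyapunov function shows that all the intermediate policies reach such states rarely enough.

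### 5.2 Two Sampling Procedures

**Lemma 5.1 (Thinning).** *Let $\nu$ be a probability measure on $\bar{\mathcal A}$, and let $g_v(a)\in[0,1]$. Put*
$$q_u=\int_0^ug_v\,dv,\qquad z_u=T_\nu q_u,\qquad\nu_u=G_\nu q_u.$$
*Suppose a draw from $\nu$ costs at most $\bar k$, and a Bernoulli variable with mean $g_v(a)$ costs at most $k_v(a)$. Then $\nu_u$ can be sampled exactly at cost at most*
$$e^{z_u}\bar k+\int_0^ue^{z_u-z_v}\,\nu_vk_v\,dv.\tag{5.1}$$

*Proof.* In one round, draw $a\sim\nu$ and a unit-rate Poisson process on $[0,u]$. Visit its points $v$ in increasing order, drawing a Bernoulli variable with mean $g_v(a)$ at each. At the first success, reject $a$ and begin a new round. If there is no success, return $a$.

The successes form a Poisson process of intensity $g_v(a)$, so $a$ is accepted with probability $e^{-q_u(a)}$. The output therefore has law $\nu_u$, and the expected number of rounds is $e^{z_u}$. A point at $v$ is visited with probability $e^{-q_v(a)}$. By the Mecke formula, a round costs at most
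$$\bar k+\int_0^u\nu(e^{-q_v}k_v)\,dv=\bar k+\int_0^ue^{-z_v}\nu_vk_v\,dv.$$
Wald's identity gives (5.1). ∎

**Lemma 5.2 (Recursive correction).** *Let $\nu$ be a policy and $\rho:\mathcal S\to[0,1]$. For $0\le u\le\bar u$, let*
$$R_u=(1-\gamma)u\rho+T_\nu(\gamma PR_u),\qquad\nu_u=G_\nu(\gamma PR_u),$$
*with $R_u$ bounded. Suppose we have a sampler for $\nu$ and a coin for $\rho$, each of cost at most $\Phi$. Suppose also that $1\le\Phi<\infty$, and that $\gamma\nu_uP\Phi\le(1-\kappa)\Phi$ for some $\kappa\in(0,1)$ and all $u\le\bar u$.*

*Put $m(u)=e^{(1+3/\kappa)u}$. Then $\nu_u$ has a sampler of cost at most $m(u)\Phi$, and $\dot R_u$ has a coin of cost at most $2m(u)\Phi/\kappa$.*

*Proof.* By Lemma 4.1, $R_u=\int_0^u\dot R_v\,dv$ and
$$\dot R_u=(1-\gamma)\rho+\gamma\nu_uP\dot R_u\in[0,1].$$
Define two mutually recursive procedures.

- $\mathrm{Coin}(u,s)$. With probability $1-\gamma$, return the outcome of the coin for $\rho$ at $s$. Otherwise draw $a$ by $\mathrm{Sample}(u,s)$. If $a=\dagger$, return $0$. If not, draw $s'\sim P(\cdot|s,a)$ and start again from $s'$.
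- $\mathrm{Sample}(u,s)$. Apply Lemma 5.1 with $g_v(a)=\gamma P\dot R_v(s,a)$. If $a=\dagger$, the required Bernoulli variable is $0$. Otherwise it is $0$ with probability $1-\gamma$, and with probability $\gamma$ it is $\mathrm{Coin}(v,s')$ for $s'\sim P(\cdot|s,a)$.

Let $\mathrm{Sample}^{(0)}$ be an ideal sampler of $\nu_u$ with no cost. Let $\mathrm{Sample}^{(n+1)}$ be the procedure above, with the calls to Sample inside Coin replaced by $\mathrm{Sample}^{(n)}$.

Suppose $\mathrm{Sample}^{(n)}(v,\cdot)$ is exact and costs at most $m(v)\Phi$ for each $v$. The coin built from it is then exact, and costs at most
$$\sum_{i\ge0}(\gamma\nu_vP)^i\big(2m(v)\Phi\big)\le2m(v)\Phi/\kappa.$$
In Lemma 5.1 we therefore have $\nu_vk_v\le3m(v)\Phi/\kappa$ and $z_u-z_v\le u-v$. So $\mathrm{Sample}^{(n+1)}$ is exact, and costs at most
$$\Big(e^u+\frac3\kappa\int_0^ue^{u-v}m(v)\,dv\Big)\Phi=m(u)\Phi.$$

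It remains to remove the ideal sampler. A coin calls its sampler at most $H$ times on average. Applying (5.1) to the number of ideal calls shows that its mean under $\mathrm{Sample}^{(n)}(u,s)$ is at most $I_n(u)$, where
$$I_0=1,\qquad I_{n+1}(u)=H\int_0^ue^{u-v}I_n(v)\,dv.$$
Thus $I_n(u)\le e^u(Hu)^n/n!\to0$. The actual recursion can be coupled to agree with $\mathrm{Sample}^{(n)}$ until the first ideal call. Hence it stops almost surely and is exact. Its cost bound follows from Fatou's lemma, and the bound for Coin follows as above. ∎

### 5.3 A Common Lyapunov Function

Fix a target price $\lambda>0$ and put $\bar\lambda=\lambda+2$. Set
$$J=\Big\lceil\frac{\sqrt{\bar\lambda}}{\log\bar\lambda}\Big\rceil,\qquad\Delta=\frac\lambda J,\qquad\kappa=\frac{1-\gamma}{4\bar\lambda},\qquad\eta=\frac\kappa{\bar\lambda},\qquad\beta=1-\frac1{\bar\lambda}.$$
For integers $0\le i\le J$ and real $x\in[0,\lambda]$, define
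$$F_i=\min\{1,(h_{i\Delta}/\eta)^\beta\},\qquad\Phi_x=1+\int_0^xe^yF_{\lfloor y/\Delta\rfloor}\,dy.$$
These functions are used only in the analysis.

**Lemma 5.3.** *Let $0\le j<J$ and $j\Delta\le x\le y\le(j+1)\Delta$.*

*(a) If a policy satisfies $\pi\le e^{\Delta h_{j\Delta}}\pi_{j\Delta}$, then $\gamma\pi P\Phi_x\le(1-\kappa)\Phi_x$.*

*(b) $\exp(\min\{y-x,\Delta h_{j\Delta}\})\,\Phi_x\le2\Phi_y$.*

*(c) $\Phi_\lambda\le\eta^{-1}e^{1+\Delta}\big(1+\int_0^\lambda e^zh_z\,dz\big)$.*

*Proof.* (a) The function $\Phi_x$ is a nonnegative combination of $1,F_0,\dots,F_j$. The constant function satisfies the inequality because $\gamma\le1-\kappa$. It remains to treat $F_i$ for $i\le j$.

By (4.2), $0\le W_{j\Delta}-W_{i\Delta}\le(j-i)\Delta h_{i\Delta}$. The formula for the policies gives $\pi_{j\Delta}\le e^{W_{j\Delta}-W_{i\Delta}}\pi_{i\Delta}$. Since $h_{j\Delta}\le h_{i\Delta}$, it follows that
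$$\pi\le e^{\lambda h_{i\Delta}}\pi_{i\Delta}.$$
At a state where $h_{i\Delta}\ge\eta$, we have $F_i=1$ and $\gamma\pi PF_i\le\gamma$. At any other state, $\pi\le e^\kappa\pi_{i\Delta}$. Jensen's inequality for the sub-probability kernel $\pi_{i\Delta}P$, followed by (4.2), gives
$$\gamma\pi PF_i\le\gamma e^\kappa\Big(\frac{\pi_{i\Delta}Ph_{i\Delta}}\eta\Big)^\beta\le e^\kappa\gamma^{1/\bar\lambda}F_i\le e^{-3\kappa}F_i\le(1-\kappa)F_i.$$
The last step uses $\kappa\le1/8$.

(b) If $h_{j\Delta}(s)\ge\eta$, then $F_i(s)=1$ for all $i\le j$, so $\Phi_x(s)=e^x$ and $\Phi_y(s)=e^y$. Otherwise $e^{\Delta h_{j\Delta}(s)}\le e^\kappa\le2$, and $\Phi_x\le\Phi_y$.

(c) By (4.2), $h_{i\Delta}\ge e^{-\bar\lambda}$, so $F_i\le e\eta^{-1}h_{i\Delta}$. Hence $F_{\lfloor z/\Delta\rfloor}\le e\eta^{-1}h_{z-\Delta}$ for $z\ge\Delta$. Integrate, using $F_0\le1$ on $[0,\Delta]$. ∎

### 5.4 Raising the Price by One Stage

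**Proposition 5.4.** *There is $\Gamma\ge1$ with $\log\Gamma\le C_{(\gamma)}\log^2\bar\lambda$ such that the following holds for $0\le j<J$ and $K\ge1$. If $\pi_{j\Delta}$ has a sampler of cost at most $K\Phi_{j\Delta}$, then $\pi_{(j+1)\Delta}$ has a sampler of cost at most $\Gamma K\Phi_{(j+1)\Delta}$.*

*Proof.* Write $\nu=\pi_{j\Delta}$, $h=h_{j\Delta}$, $\Psi_u=\Phi_{j\Delta+u}$ and $D=W_{(j+1)\Delta}-W_{j\Delta}$. Define $\mathcal Lf=T_\nu(\Delta\mathbf 1_\dagger+\gamma Pf)$. By (4.1) and (4.2),
$$D=\mathcal LD,\qquad0\le D\le\Delta h,\qquad\pi_{(j+1)\Delta}=G_\nu(\Delta\mathbf 1_\dagger+\gamma PD).$$
Consequently,
$$0\le q\le\Delta\mathbf 1_\dagger+\gamma PD\quad\Longrightarrow\quad0\le T_\nu q\le D\ \text{ and }\ G_\nu q\le e^{\Delta h}\nu.\tag{5.2}$$
Lemma 5.3(a) therefore applies to every such policy $G_\nu q$.

*Step 1: finite horizons.* Let $u\in[0,\Delta]$ and $t\in[0,1]$. Consider problems in which quitting costs $tu$ at the last decision and $u$ at all earlier ones. With $b_1=t$ and $b_n=1$ for $n\ge2$, define $D^0_{u,t}=0$ and
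$$q^n_{u,t}=ub_n\mathbf 1_\dagger+\gamma PD^{n-1}_{u,t},\qquad D^n_{u,t}=T_\nu q^n_{u,t},\qquad\pi^n_{u,t}=G_\nu q^n_{u,t}.$$
By induction, $q^n_{u,t}$ satisfies the hypothesis of (5.2) and vanishes at $u=0$. Differentiation under the integral gives
$$\partial_uq^n_{u,t}=b_n\mathbf 1_\dagger+\gamma P\,\partial_uD^{n-1}_{u,t},\qquad\partial_uD^n_{u,t}=\pi^n_{u,t}\,\partial_uq^n_{u,t},\tag{5.3}$$
and both derivatives lie in $[0,1]$. In particular, for $v\le u$,
$$D^n_{u,t}-D^n_{v,t}\le\min\{u-v,\Delta h\}.\tag{5.4}$$

Put $\chi=4+4\Delta$. We claim that for $n\ge1$ there are a sampler for $\pi^n_{u,t}$ and a coin for $\partial_uD^n_{u,t}$, each of cost at most $\chi^nK\Psi_u$. The coin for $n=0$ is free.

Given the coins at level $n-1$, the first formula in (5.3) provides a Bernoulli variable with mean $\partial_vq^n_{v,t}(s,a)$. Its cost satisfies $k_v\le1+\gamma\chi^{n-1}KP\Psi_v$. By Lemma 5.3(a),
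$$\pi^n_{v,t}k_v\le2\chi^{n-1}K\Psi_v.$$
By Lemma 5.1, (5.4) and Lemma 5.3(b), we can sample $\pi^n_{u,t}$ at cost at most
$$e^{D^n_{u,t}}K\Psi_0+2\chi^{n-1}K\int_0^ue^{D^n_{u,t}-D^n_{v,t}}\Psi_v\,dv\le(2+4\Delta)\chi^{n-1}K\Psi_u.$$
By the second formula in (5.3), one such sample followed by one Bernoulli variable is a coin for $\partial_uD^n_{u,t}$. This adds at most $2\chi^{n-1}K\Psi_u$ to the cost, proving the claim.

*Step 2: a coin for the residual.* Let $k$ be the least positive integer with $H\bar\lambda\gamma^k\le\kappa$. Then $k\le C_{(\gamma)}\log\bar\lambda$. Put $E=\mathcal L^k0$. Since $D^1_{\Delta,0}=0$, we have $D^{k+1}_{\Delta,0}=E$, while $D^{k+1}_{\Delta,1}=\mathcal LE$. Differentiating in $t$ and integrating gives
$$\mathcal LE-E=\Delta\gamma^k\rho,\qquad\rho:=\int_0^1(\pi^{k+1}_{\Delta,t}P)\cdots(\pi^2_{\Delta,t}P)\,\pi^1_{\Delta,t}\mathbf 1_\dagger\,dt\in[0,1].$$
To obtain a coin for $\rho$, draw $t$ uniformly and follow $\pi^{k+1}_{\Delta,t},\dots,\pi^1_{\Delta,t}$ in turn. Return $1$ exactly when the first quit occurs at the last decision. By Step 1 and Lemma 5.3(a), this costs at most $K'\Psi_\Delta$, where
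$$K'=2(k+1)\gamma^{-k}\chi^{k+1}K.$$
The policy $\nu':=G_\nu(\Delta\mathbf 1_\dagger+\gamma PE)=\pi^{k+1}_{\Delta,1}$ has a sampler with the same cost bound.

*Step 3: removing the residual.* Put $R=D-E$. By (4.1),
$$R=\Delta\gamma^k\rho+T_{\nu'}(\gamma PR),\qquad\pi_{(j+1)\Delta}=G_{\nu'}(\gamma PR).$$
This is the setting of Lemma 5.2, with reference policy $\nu'$, with $\bar u=H\Delta\gamma^k\le\kappa$, and with $R_{\bar u}=R$. For $u\le\bar u$, we have $0\le E+R_u\le D$. The intermediate policies
$$G_{\nu'}(\gamma PR_u)=G_\nu\big(\Delta\mathbf 1_\dagger+\gamma P(E+R_u)\big)$$
are therefore covered by (5.2). So the drift hypothesis of Lemma 5.2 holds with $\Phi=K'\Psi_\Delta$.

Since $m(\bar u)\le e^4$, the proposition holds with $\Gamma=2e^4(k+1)\gamma^{-k}\chi^{k+1}$. ∎

### 5.5 Proof of Theorem 2.5

We begin at price zero. The policy $\nu=G_{\bar\mu}c$ is sampled by drawing $a\sim\bar\mu$ and accepting with probability $e^{-c(s,a)}$. Each attempt succeeds with probability at least $1/2$, so the cost is at most $4$.

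The function $z=\mu(1-e^{-c})$ has a coin of cost $2$, and
$$\rho:=T_{\bar\mu}c=-\log(1-z/2)=\sum_{n\ge1}\frac{z^n}{n2^n}.$$
To obtain a coin for $\rho$, choose $n$ with probability $1/(n2^n)$ and multiply the outcomes of $n$ coins for $z$. With the remaining probability, return $0$. This costs at most $2$.

By (4.1), $W_0=\rho+T_\nu(\gamma PW_0)$ and $\pi_0=G_\nu(\gamma PW_0)$. Apply Lemma 5.2 with $\bar u=H$, with $\Phi=4$, and with $1-\gamma$ in place of $\kappa$. It gives a sampler for $\pi_0$ of cost at most $C_{(\gamma)}$. Since $W_0=\int_0^H\dot R_u\,du$, choosing $u$ uniformly in $[0,H]$ also gives a coin for $W_0/H$ of cost at most $C_{(\gamma)}$.

For $\lambda>0$, apply Proposition 5.4 $J$ times. This gives a sampler for $\pi_\lambda$ of cost at most $C_{(\gamma)}\Gamma^J\Phi_\lambda$.

For the coin, follow $\pi_\lambda$ and return $1$ upon quitting. After any other action, stop and return $0$ with probability $1-\gamma$. The outcome has mean $h_\lambda$. By (5.2) and Lemma 5.3(a) with $j=J-1$, the cost is at most $C_{(\gamma)}\Gamma^J\Phi_\lambda/\kappa$. When $\lambda=0$, it is at most $C_{(\gamma)}$.

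Finally, apply Lemma 5.3(c) and note that
$$J\log\Gamma+\Delta+\log\frac1{\kappa\eta}\le C_{(\gamma)}\sqrt{\bar\lambda}\,\log\bar\lambda.\qquad∎$$

## 6 Proofs of Sample Complexities

### 6.1 Upper Bounds

*Proof of Theorem 2.6.* Put $\alpha=(1+\delta)/2\in(1/2,3/4]$ and $\bar h_\lambda=\gamma Ph_\lambda(s_0,a_0)$. For $x<0$, we have $\mathcal E(x)=\mathcal E(0)+\gamma|x|$. Hence $\mathcal E(x)\le\varepsilon_0+(S+2)e^{-\alpha x}$ for all real $x$. By (2.2), (4.2) and Lemma 4.2,
$$\int_\lambda^\infty\bar h_y\,dy\le\mathbb E\,\mathcal E(\lambda-b-\xi)\le\varepsilon_0+S'e^{-\alpha\lambda},\qquad S':=4e^b(S+2).\tag{6.1}$$
Choose $\Lambda\in(0,\infty]$ such that $S'e^{-\alpha\Lambda}=\varepsilon_0$. Then
$$0\le Q^\star(s_0,a_0)-\mathbb EZ_\Lambda=\int_\Lambda^\infty\bar h_y\,dy\le2\varepsilon_0.$$

The function $\bar h$ is nonincreasing and at most $1$. Applying (6.1) at $\lambda-1$ when $\lambda\ge1$ therefore gives
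$$\bar h_\lambda\le6S'e^{-\alpha\lambda}\qquad(0\le\lambda\le\Lambda).$$
The price $2\xi$ has density $e^{-\lambda/2}/2$. Since $\alpha-1/2=\delta/2$,
$$\operatorname{Var}Z_\Lambda\le2H^2+4\int_0^\Lambda e^{\lambda/2}\bar h_\lambda\,d\lambda\le C_{(\gamma,\delta)}S'.$$
By Theorem 2.5, the expected cost is at most
$$C_{(\gamma)}+\int_0^\Lambda e^{-\lambda/2}\omega(\lambda)\Big(1+\frac1\gamma\int_0^\lambda e^y\bar h_y\,dy\Big)d\lambda\le C_{(\gamma)}S'\Big(1+\int_0^\infty\omega(\lambda)e^{-\delta\lambda/2}\,d\lambda\Big).$$
The last integral is finite because $\log\omega(\lambda)=o(\lambda)$. ∎

*Proof of the upper bound in Theorem 2.1.* Take $\varepsilon_0=\varepsilon/4$ and $S=\varepsilon_0N_\delta(\psi,\varepsilon_0)^{1/2}$. Then $S\ge\psi(0)\ge\gamma$, and
$$\psi(\lambda)\le\varepsilon_0+Se^{-(1+\delta)\lambda/2}\quad\text{for all }\lambda\ge0.$$
Let $v=C_{(\gamma,\delta)}(1+S)\ge1$ be the bound in Theorem 2.6. The average of $\lceil2v/\varepsilon^2\rceil$ independent copies of $Z_\Lambda$ has mean square error at most $\varepsilon^2/4+\varepsilon^2/2$. Its expected cost is at most $3v^2/\varepsilon^2\le C_{(\gamma,\delta)}N_\delta(\psi,\varepsilon/4)$. ∎

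### 6.2 Lower Bounds

We use Wald's inequality for sequential tests; see [10, Lemma 1]. Consider a randomized test that stops almost surely after $N$ independent Bernoulli observations, whose common mean is either $q_0$ or $q_1$. If both error probabilities are at most $1/4$, then
$$\mathbb E_{q_1}[N]\;\mathrm{kl}(q_1,q_0)\ge\mathrm{kl}(3/4,1/4)>1/2,\tag{6.2}$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

For $p\in(0,1]$ and $y\ge1$, define a family $\mathfrak H(p,y)$ as follows. The action space is $[0,1]$ with Lebesgue measure, and there are four states.

- A *good* state is absorbing and has no cost.
- A *bad* state is absorbing and costs $(1-\gamma)y$ per step.
- The state $s_0$ has no cost. It leads to $s_1$ with probability $p$, and otherwise to the good state.
- At $s_1$, the actions are divided into finitely many equal cells, some of which are *free*. An action in a free cell costs nothing and leads to the good state. Any other action costs $(1-\gamma)y$ and leads to the bad state.

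If a fraction $q$ of the cells is free, then
$$V^\star(s_1)=-\log\big(q+(1-q)e^{-y}\big),\qquad Q^\star(s_0,a_0)=\gamma pV^\star(s_1).$$
All values lie in $[0,y]$, so $V^{[y]}=V^\star$. For $u\ge0$, the function $V^{[u]}$ vanishes at the good state. It is $1$-Lipschitz in $u$, and hence
$$\mathcal E(u)\le\gamma p\,(y-u)_+\qquad(u\ge0).\tag{6.3}$$

**Lemma 6.1.** *If $1\le z\le y$ and $\varepsilon\le\gamma pz/32$, then*
$$\mathfrak C(\mathfrak H(p,y),\varepsilon)\ge\frac{e^{y-z/2}(\gamma p)^2}{900\,\varepsilon^2}.$$

*Proof.* Put $t=8\varepsilon/(\gamma p)\le z/4$, $v_0=y-z/2\ge1/2$ and $v_1=v_0+t$. Let
$$q_i=\frac{e^{-v_i}-e^{-y}}{1-e^{-y}}\in(0,1),\qquad i=0,1.$$
Under prior $i$, each cell is free independently with probability $q_i$. With sufficiently many cells, $Q^\star(s_0,a_0)$ is within $\varepsilon$ of $\gamma pv_i$ with probability at least $8/9$. An estimator with root mean square error at most $\varepsilon$ has error less than $3\varepsilon$ with probability at least $8/9$. Since $\gamma p(v_1-v_0)=8\varepsilon$, comparing the estimate with the midpoint identifies $i$ with error probability at most $2/9$.

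The statuses of the cells, listed in the order in which they are first queried, are independent Bernoulli variables with mean $q_i$. Thus (6.2) applies. Moreover,
$$\mathrm{kl}(q_1,q_0)\le\frac{(q_0-q_1)^2}{q_0(1-q_0)}=\frac{e^{-v_0}(1-e^{-t})^2}{(1-e^{-z/2})(1-e^{-v_0})}\le7e^{-v_0}t^2.$$
The expected number of calls under prior $1$ is therefore at least $e^{v_0}/(14t^2)$. ∎

*Proof of the lower bound in Theorem 2.1.* Fix $\lambda\ge0$ with $\psi(\lambda)\ge32\varepsilon$. Write the right derivative of $\psi$ at $\lambda$ as $-\gamma p$. Then $p\in(0,1]$, because $\psi$ is convex, $\gamma$-Lipschitz and tends to zero. Put
$$y=\lambda+\frac{\psi(\lambda)}{\gamma p}\ge\frac{\psi(0)}\gamma\ge1.$$
Convexity gives $\psi(u)\ge\gamma p(y-u)_+$, so $\mathfrak H(p,y)\subset\mathfrak M_\psi$ by (6.3).

Take $z=\max\{y-\lambda,1\}\le y$. Then $\gamma pz\ge\psi(\lambda)\ge32\varepsilon$ and $e^{y-z/2}\ge e^{\lambda-1}z^2/8$. By Lemma 6.1,
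$$\mathfrak C(\mathfrak M_\psi,\varepsilon)\ge\frac{e^\lambda\psi(\lambda)^2}{7200\,e\,\varepsilon^2}\ge\frac1{20}\cdot\frac{e^\lambda\psi(\lambda)^2}{(32\varepsilon)^2}.$$
Taking the supremum over $\lambda$ completes the proof. ∎

### 6.3 Specializing to Particular Classes

*Proof of Corollary 2.2.* For (i), put $y=\log L$. Every model in the class has $V^\star\le y$, and so $\mathcal E(\lambda)\le\gamma(y-\lambda)_+$. This profile satisfies $N_\delta(\psi,\varepsilon)\le L^{1+\delta}/\varepsilon^2$, which gives the upper bound. The class contains $\mathfrak H(1,y)$, and Lemma 6.1 with $z=1$ gives the lower bound.

For every $\delta\ge0$, direct evaluation gives $N_\delta(\psi,\varepsilon)\asymp\varepsilon^{-\max\{2,(1+\delta)/\theta\}}$ in case (ii), and $\log N_\delta(\psi,\varepsilon)\asymp\varepsilon^{-1/q}$ in case (iii). Apply Theorem 2.1 with $\delta$ arbitrarily small. ∎

*Proof of Theorem 2.4.* Suppose first that $\theta\ge\gamma$. Proposition 2.3 applies with $p=1$ and
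$$w=\sum_{n\ge0}(\gamma\pi^\star P)^ne^{\theta V^\star}.$$
Since $Pw(s_0,a_0)\le HM$, we get $\mathcal E(\lambda)\le\theta^{-1}HMe^{-\theta\lambda}$. The upper bounds follow from Theorem 2.1.

Every model in $\mathfrak H(e^{-\theta y},y)$ satisfies $\mathbb Ee^{\theta V^\star(s_n)}\le2$ for all $n\ge1$, and so belongs to $\mathfrak E(\theta,M)$. Apply Lemma 6.1 with $z=1$. The choice $y=1$ gives $\Omega(\varepsilon^{-2})$. The choice $e^{-\theta y}=32\varepsilon/\gamma$ gives $\Omega(\varepsilon^{-1/\theta})$.

Now suppose that $\theta<\gamma$. Put $x_1=1$ and $x_{k+1}=(x_k+1)/(\gamma-\theta)$. The states are $s_0=0,1,2,\dots$, together with an absorbing state. The action space is again $[0,1]$ with Lebesgue measure. State $0$ leads to state $1$. At state $k\ge1$, actions in $[0,e^{-x_k}]$ lead to the absorbing state, and all others lead to $k+1$. In model $\mathcal M_\infty$ all costs vanish. In model $\mathcal M_N$, for $N\ge1$, the only cost is $x_N$, paid at state $N$.

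In $\mathcal M_N$, the value vanishes beyond state $N$ and at the absorbing state. We claim that
$$x_k-\log2\le V^\star(k)\le x_k\qquad(1\le k\le N).$$
This holds for $k=N$. If it holds for $k+1$, then $\gamma V^\star(k+1)\ge x_k+\theta x_{k+1}$, and the claim for $k$ follows from
$$e^{-V^\star(k)}=e^{-x_k}+(1-e^{-x_k})e^{-\gamma V^\star(k+1)}.$$
For $1\le k<N$, the optimal policy therefore moves from $k$ to $k+1$ with probability at most $e^{V^\star(k)-\gamma V^\star(k+1)}\le e^{-\theta x_{k+1}}$. It follows that $\mathbb Ee^{\theta V^\star(s_n)}\le2$ for $n\ge2$. For $n=1$ this expectation is at most $e$. So all these models belong to $\mathfrak E(\theta,3)$. The target value is $0$ in $\mathcal M_\infty$ and exceeds $0.3\gamma$ in every $\mathcal M_N$.

Let $\varepsilon\le\gamma/20$, and take an algorithm with error at most $\varepsilon$ on $\mathcal M_\infty$. It stops almost surely. So for large $N$, with probability at least $1/2$, it never queries state $N$ and returns a number in $[-2\varepsilon,2\varepsilon]$. On this event it behaves identically on $\mathcal M_N$, where its error is at least $4\varepsilon$. No algorithm is therefore accurate on the whole class. ∎

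### 6.4 Sampling from the Optimal Policy

*Proof of Theorem 2.7.* Fix $0<\alpha<\min\{\theta,1\}$. As in (6.1), Lemma 4.2 shows that both $(V^\star-\tilde W_\lambda)(s_0)$ and $h_\lambda(s_0)$ are $O(e^{-\alpha\lambda})$, uniformly over the class. On $\mathcal A$,
$$\pi_\lambda=e^{\tilde W_\lambda-c-\gamma P\tilde W_\lambda}\mu\ge e^{\tilde W_\lambda-V^\star}\pi^\star.$$
Draw from $\pi_\lambda(\cdot|s_0)$, replacing $\dagger$ by a draw from $\mu$. The total variation error is $O(e^{-\alpha\lambda})$. By Theorem 2.5, the cost is $O(\omega(\lambda)e^{(1-\alpha)\lambda})$. Taking $\lambda=\alpha^{-1}\log(1/\varepsilon)+O(1)$ and letting $\alpha\uparrow\min\{\theta,1\}$ proves the upper bound.

The lower bound is trivial for $\theta\ge1$, so let $\theta<1$. Take $y$ large and $p=\theta Me^{-\theta y}$. Modify $\mathfrak H(p,y)$ so that the actions in $[0,1/2]$ at $s_0$ lead directly to the good state. Since $s_0$ has no cost, the cap does not bind there. As in (6.3), the truncation error at $s_0$ is at most $p(y-\lambda)_+\le Me^{-\theta\lambda}$. Moreover,
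$$\pi^\star\big((1/2,1]\,\big|\,s_0\big)=\big(1+e^{\gamma pV^\star(s_1)}\big)^{-1}.$$

Use $n=\lfloor e^{y-1}\rfloor$ cells. With no free cell, $V^\star(s_1)=y$. With exactly one, $V^\star(s_1)\le y-1$. Since $py\to0$, the two optimal policies differ by at least $\gamma p/5$ in total variation for large $y$.

Choose $y$ such that $\gamma p/5=3\varepsilon$. The output laws of a valid algorithm in the two models then differ by at least $\varepsilon$. Its runs can be coupled to agree until the free cell is queried. In the model with no free cell, each of the $n$ cells must therefore be queried with probability at least $\varepsilon$. The expected cost is at least $n\varepsilon=\Omega(\varepsilon^{1-1/\theta})$. ∎

## 7 Conclusion and Future Work

At a fixed discount factor, the minimax complexity of an entropy-regularized planning problem is governed by the error made by capping its value function. Exponential tails give polynomial complexity on arbitrary Polish spaces, with the Monte Carlo rate above the critical temperature $1/(2\theta)$. Polynomial tails do not permit polynomial complexity.

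Two questions remain open. The first is whether the factor $\omega(\lambda)$ can be made polynomial in $\lambda$, which would determine the rate at the critical temperature up to logarithmic factors. The second is how the formula changes when costs are also unbounded below.
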